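# A short proof of the consistency of Wasserstein distributionally robust variational equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pantazis, Franci and Grammatico showed that the variational equilibria of a data-driven Wasserstein distributionally robust game accumulate, almost surely, only at variational equilibria of the true stochastic game. We give a short, self-contained proof of this theorem. We adapt Wald's argument for maximum likelihood estimators to exclude the non-equilibria one neighborhood at a time. The only limit theorems needed are monotone convergence and the scalar strong law of large numbers. In particular, we use neither uniform convergence of the robust pseudogradients nor Wasserstein convergence of the empirical distributions.

## I. Introduction

Participants in electricity markets and communication networks compete for shared resources while knowing the uncertainty in their costs only through samples. Each of them can guard against sampling error by minimizing the worst expected cost over a Wasserstein ball centered at its own data. Pantazis, Franci and Grammatico [1] study the resulting distributionally robust (DR) generalized Nash game. Their main theorem relating this game to the true one, [1, Theorem 3], is a consistency statement: as the datasets grow and the radii vanish, every accumulation point of DR variational equilibria is almost surely a variational equilibrium of the true game. That theorem is the subject of this note.

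Consistency has been studied for several related models. Mohajerin Esfahani and Kuhn [2, Theorem 3.6] treat a single decision maker, and Cherukuri and Hota [3] treat risk and chance constraints. Closer to games, Sun and Xu [4] analyze DR Nash equilibria under sample-based ambiguity sets, while Sun, Shapiro and Chen [5] study sample average approximations of DR variational inequalities (VIs). Arguments based on convergence of the robust costs, such as that of [2], do not apply directly under the hypotheses of [1], since those costs need not converge to the true ones (Remark 2).

To our knowledge, the only proof under these hypotheses is the one in [1], which has three stages. First, [1, Lemma 6] bounds the distance between the robust and nominal pseudogradients, uniformly in the decision. It uses nearly worst-case distributions to show that the robust cost minus the nominal cost is locally Lipschitz, and then differentiates under the expectation. Second, [1, Lemma 7] sends this bound to zero by quoting the almost-sure Wasserstein convergence of empirical distributions, which is a law of large numbers uniform over all 1-Lipschitz functions. Third, continuity of the nominal pseudogradient is used to pass to the limit in the VI.

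### A. Main Contributions

1. We prove [1, Theorem 3] at full strength without these three stages. One use of convexity shows that a ball can contain a DR variational equilibrium only if a certain sum of sample means, plus a multiple of the radii, is nonnegative (Lemma 1). For a small ball around a non-equilibrium, this quantity has a negative limit (Theorem 1).
2. As a by-product, Lemma 1 gives the equilibrium distance bound of [1, Corollary 2] under fewer assumptions and with a constant at least as good (Corollary 2).

The device of taking a supremum over a small ball, applying the strong law and then covering is due to Wald [6]; see also [7, Theorem 5.14]. Working with cost increments rather than costs comes from the proof of [1, Lemma 6]. What we add is the observation that Wald's supremum, applied to the integrand of the VI, controls these increments for the whole ambiguity set at once.

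## II. Problem formulation

### A. Preliminaries

Norms are Euclidean. For $\Xi\subseteq\mathbb R^p$, let $\mathcal M(\Xi)$ be the set of Borel probability distributions on $\Xi$ with finite first moment. The Wasserstein distance $d_W(\mathbb Q,\mathbb Q')$ is the infimum of $\mathbb E\|\xi-\xi'\|$ over all couplings of $\xi\sim\mathbb Q$ and $\xi'\sim\mathbb Q'$.

A $c$-Lipschitz function $\phi:\Xi\to\mathbb R$ is integrable under all $\mathbb Q,\mathbb Q'\in\mathcal M(\Xi)$, and

$$
\mathbb E_{\mathbb Q}[\phi]\le \mathbb E_{\mathbb Q'}[\phi]+c\,d_W(\mathbb Q,\mathbb Q'). \tag{1}
$$

This standard bound follows by integrating $\phi(\xi)\le\phi(\xi')+c\|\xi-\xi'\|$ against a coupling and taking the infimum.

### B. Heterogeneous distributionally robust games

Each agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in X_i\subseteq\mathbb R^n$. The profile $x=(x_i,x_{-i})$ must lie in a shared feasible set $\mathcal X\subseteq X:=\prod_i X_i$. Agent $i$ pays $h_i(x,\xi_i)$, which is measurable in $\xi_i\in\Xi_i\subseteq\mathbb R^p$.

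The distribution $\mathbb P_i$ of $\xi_i$ is unknown. Agent $i$ observes the first $K_i$ terms of an i.i.d. sequence drawn from $\mathbb P_i$, and $\hat{\mathbb P}_{K_i}$ is their empirical distribution. The sequences of different agents may be dependent, and $\mathbb P^\infty$ denotes their joint law. With $K=(K_1,\dots,K_N)$ and radii $\epsilon_i=\epsilon_i(K_i)\ge0$, the ambiguity sets and robust costs are

$$
\mathbb B_{i,K}:=\{\mathbb Q\in\mathcal M(\Xi_i): d_W(\mathbb Q,\hat{\mathbb P}_{K_i})\le\epsilon_i\},
\qquad
\mathcal R_{i,K}(x):=\sup_{\mathbb Q\in\mathbb B_{i,K}}\mathbb E_{\mathbb Q}[h_i(x,\xi_i)].
$$

**Assumption 1.** Every $X_i$ is compact and convex, and $\mathcal X$ is nonempty and closed. $\square$

**Assumption 2.** The robust costs are finite on $X$. For all $i$, $x_{-i}\in\prod_{j\ne i}X_j$ and $\xi_i\in\Xi_i$, the function $h_i(\cdot,x_{-i},\xi_i)$ is convex on $X_i$ and differentiable on a neighborhood of $X_i$. $\square$

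**Assumption 3.** The gradient $g_i(x,\xi_i):=\nabla_{x_i}h_i(x,\xi_i)$ is continuous in $x\in X$ for each $\xi_i$, and $L_i$-Lipschitz in $\xi_i$ for each $x\in X$. $\square$

**Assumption 4.** For every $i$, $\mathbb P_i\in\mathcal M(\Xi_i)$ and $\epsilon_i(K_i)\to0$ as $K_i\to\infty$. $\square$

*Remark 1.* These conditions all follow from the hypotheses of [1, Theorem 3]. Assumptions 1–3 are implied by [1, Assumptions 1–3], with $L_i=(\sum_jL_{i,j}^2)^{1/2}$ in the notation used there. Assumption 4 is implied by the light-tail condition [1, Assumption 6] and the condition on the radii in [1, Lemma 7]. $\square$

### C. Variational inequalities

The nominal pseudogradient is the stacked vector $F_{\mathbb P}(x):=\operatorname{col}(\mathbb E_{\mathbb P_i}[g_i(x,\xi_i)])_{i\in\mathcal N}$. The *variational stochastic generalized Nash equilibria* (vSGNEs) form the set

$$
\operatorname{SOL}(\mathcal X,F_{\mathbb P}):=\{x\in\mathcal X:\ (y-x)^\top F_{\mathbb P}(x)\ge0\ \ \forall y\in\mathcal X\}.
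$$

For the robust game, let $\mathcal F_K(x):=\prod_i\partial_{x_i}\mathcal R_{i,K}(x)$, where $\partial_{x_i}$ is the convex subdifferential in $x_i$. The *variational DR generalized Nash equilibria* (vDRGNEs) form the set

$$
\operatorname{SOL}(\mathcal X,\mathcal F_K):=\{x\in\mathcal X:\ \exists v\in\mathcal F_K(x)\text{ with }(y-x)^\top v\ge0\ \ \forall y\in\mathcal X\}.
$$

## III. Consistency of Data-Driven Equilibria

We first give a necessary condition for a ball to contain a vDRGNE. We then show that this condition eventually fails around every feasible point that is not a vSGNE.

### A. A Local Necessary Condition

Given $\bar x,y\in\mathcal X$ and $r>0$, put $V:=\{z\in X:\|z-\bar x\|<r\}$ and

$$
\phi_i^r(\xi_i):=\sup_{z\in V}\,(y_i-z_i)^\top g_i(z,\xi_i). \tag{2}
$$

The expression under the supremum is continuous in $z$ on the compact set $X$. It is also Lipschitz in $\xi_i$, with constant $c_i^r:=L_i(\|y_i-\bar x_i\|+r)$ for every $z\in V$. Hence $\phi_i^r$ is finite and $c_i^r$-Lipschitz, and for every $\xi_i$,

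$$
\phi_i^r(\xi_i)\ \downarrow\ (y_i-\bar x_i)^\top g_i(\bar x,\xi_i)\qquad\text{as } r\downarrow0. \tag{3}
$$

**Lemma 1.** *Let Assumptions 1–3 hold. If $V$ contains a point of $\operatorname{SOL}(\mathcal X,\mathcal F_K)$, then*

$$
\sum_{i\in\mathcal N}s_{i,K}\ge0,\qquad\text{where}\quad s_{i,K}:=\mathbb E_{\hat{\mathbb P}_{K_i}}[\phi_i^r]+c_i^r\epsilon_i. \tag{4}
$$

*Proof.* Let $x\in V$ be such a point, and let $v\in\mathcal F_K(x)$ satisfy $(y-x)^\top v\ge0$. Put $z_i:=x_i+t(y_i-x_i)\in X_i$, with $t\in(0,1)$ so small that $(z_i,x_{-i})\in V$ for all $i$. Since $z_i-x_i=\frac{t}{1-t}(y_i-z_i)$, convexity and (2) give, for every $\xi_i$,

$$
h_i(z_i,x_{-i},\xi_i)\le h_i(x,\xi_i)+(z_i-x_i)^\top g_i(z_i,x_{-i},\xi_i)\le h_i(x,\xi_i)+\tfrac{t}{1-t}\,\phi_i^r(\xi_i).
$$

By (1), $\mathbb E_{\mathbb Q}[\phi_i^r]\le s_{i,K}$ for every $\mathbb Q\in\mathbb B_{i,K}$. Integrating against $\mathbb Q$ and taking the supremum over $\mathbb B_{i,K}$ therefore yields

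$$
\mathcal R_{i,K}(z_i,x_{-i})\le\mathcal R_{i,K}(x)+\tfrac{t}{1-t}\,s_{i,K}.
$$

Each $v_i$ is a subgradient, so

$$
0\le t\,(y-x)^\top v\le\sum_i\big(\mathcal R_{i,K}(z_i,x_{-i})-\mathcal R_{i,K}(x)\big)\le\tfrac{t}{1-t}\sum_i s_{i,K}.\qquad\blacksquare
$$

### B. Asymptotic Consistency

By Remark 1, the following statement contains [1, Theorem 3].

**Theorem 1.** *Let Assumptions 1–4 hold. Then, $\mathbb P^\infty$-almost surely, every sequence of points $x_K^*\in\operatorname{SOL}(\mathcal X,\mathcal F_K)$ with $\min_iK_i\to\infty$ has all its accumulation points in $\operatorname{SOL}(\mathcal X,F_{\mathbb P})$.*

*Proof.* Let $\bar x\in\mathcal X\setminus\operatorname{SOL}(\mathcal X,F_{\mathbb P})$, and choose $y\in\mathcal X$ with $(y-\bar x)^\top F_{\mathbb P}(\bar x)<0$. The functions $\phi_i^r$ are Lipschitz, hence $\mathbb P_i$-integrable. By (3) and monotone convergence, we can fix $r>0$ such that

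$$
\sum_i\mathbb E_{\mathbb P_i}[\phi_i^r]<0 .
$$

These choices do not depend on the data. The strong law of large numbers and $\epsilon_i\to0$ thus give $s_{i,K}\to\mathbb E_{\mathbb P_i}[\phi_i^r]$ as $K_i\to\infty$, for all $i$, on an event of probability one. On this event (4) fails once $\min_iK_i$ is large enough, and then $V$ contains no vDRGNE by Lemma 1.

As $\bar x$ varies, these relatively open sets $V\subseteq X$ cover $\mathcal X\setminus\operatorname{SOL}(\mathcal X,F_{\mathbb P})$. Countably many of them suffice, because $X$ has a countable base. On the intersection of the corresponding events, which has probability one, any sequence $(x_K^*)$ as in the statement visits each of these countably many sets only finitely often, so it accumulates in none of them. Its accumulation points lie in the closed set $\mathcal X$, and hence in $\operatorname{SOL}(\mathcal X,F_{\mathbb P})$. $\blacksquare$

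As in [1, Corollary 1], compactness turns this into convergence of distances.

**Corollary 1.** *Under Assumptions 1–4, almost surely, $\operatorname{dist}(x_K^*,\operatorname{SOL}(\mathcal X,F_{\mathbb P}))\to0$ for every such sequence. If the vSGNE is unique, the sequence converges to it.*

*Proof.* A subsequence staying at distance at least $\delta>0$ would have an accumulation point at distance at least $\delta$, contrary to Theorem 1. $\blacksquare$

*Remark 2.* The robust costs themselves need not be consistent, even under the hypotheses of [1]. Take $N=1$, $\mathcal X=X=\Xi=[0,1]$, $\mathbb P$ uniform, and $h(x,\xi)=(x-\xi)^2+\mathbf 1\{\xi\text{ is rational}\}$. For any positive radius, moving the samples to nearby rationals shows that the robust cost is at least $\mathbb E_{\hat{\mathbb P}_K}[(x-\xi)^2]+1$. The true cost is $\mathbb E_{\mathbb P}[(x-\xi)^2]$. $\square$

## IV. Finite-Sample Equilibrium Sensitivity

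The uniform bound [1, Lemma 6] has one further use in [1], namely an estimate of the distance between equilibria under strong monotonicity. Lemma 1 serves this purpose as well. This section is not needed for Theorem 1.

**Corollary 2.** *Let Assumptions 1–3 hold, with $\mathbb P_i\in\mathcal M(\Xi_i)$. Suppose that, for some $\alpha>0$, the map $x\mapsto\operatorname{col}(g_i(x,\xi_i))_{i\in\mathcal N}$ is $\alpha$-strongly monotone on $\mathcal X$ for every $(\xi_1,\dots,\xi_N)$. Then every vDRGNE $x_K^*$ and every vSGNE $x_{\mathbb P}^*$ satisfy*

$$
\|x_K^*-x_{\mathbb P}^*\|\le\frac1\alpha\Big(\sum_i(L_i\epsilon_i+e_i)^2\Big)^{1/2},
\qquad
e_i:=\big\|\mathbb E_{\hat{\mathbb P}_{K_i}}[g_i(x^*_{\mathbb P},\xi_i)]-\mathbb E_{\mathbb P_i}[g_i(x^*_{\mathbb P},\xi_i)]\big\|.
$$

*Proof.* Let $d:=x_{\mathbb P}^*-x_K^*$ and $\hat F(x):=\operatorname{col}(\mathbb E_{\hat{\mathbb P}_{K_i}}[g_i(x,\xi_i)])_{i\in\mathcal N}$. Apply Lemma 1 with $\bar x=x_K^*$ and $y=x_{\mathbb P}^*$, and let $r\downarrow0$. By (3),

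$$
0\le d^\top\hat F(x_K^*)+\sum_iL_i\epsilon_i\|d_i\|.
$$

Averaging over the product of the empirical distributions shows that $\hat F$ is $\alpha$-strongly monotone. Also $d^\top F_{\mathbb P}(x_{\mathbb P}^*)\le0$, by the nominal VI. Hence

$$
\alpha\|d\|^2\le d^\top\big(\hat F(x_{\mathbb P}^*)-F_{\mathbb P}(x_{\mathbb P}^*)\big)-d^\top\hat F(x_K^*)\le\sum_i(e_i+L_i\epsilon_i)\|d_i\|,
$$

and the Cauchy–Schwarz inequality finishes the proof. $\blacksquare$

Applying (1) to $u^\top g_i(x^*_{\mathbb P},\cdot)$ for unit vectors $u$ gives $e_i\le L_i\,d_W(\hat{\mathbb P}_{K_i},\mathbb P_i)$. In the notation of [1], our bound is therefore at most $\sqrt{\rho_K}/\alpha$. The bound in [1, Corollary 2] is $\sqrt{\rho_K}/(\alpha-\eta_K)$ with $0\le\eta_K<\alpha$, and it also requires compact supports and Lipschitz dependence of worst-case distributions on the decision.

## V. Conclusion

The consistency of Wasserstein DR variational equilibria follows from one convexity inequality and the scalar strong law, applied around each non-equilibrium. The ambiguity sets enter only through the elementary bound (1), and the true distributions need only have finite first moments.
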